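# Neyman-Pearson Classification with Many Classes via Randomly Perturbed Error Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-class Neyman-Pearson (NP) classification is commonly solved by tuning one cost per constraint on a sample. The NP oracle properties known for this approach keep the number $K$ of classes and the target levels fixed, and they rely on strong duality, strict concavity and a margin condition. We show that when $K$ grows, existing algorithms can need of order $K$ observations per class, even if they are given the exact posterior. We then show that adding independent Laplace noise to the target levels removes this difficulty. The resulting algorithm solves one linear program and returns a single cost-sensitive classifier. For constraints on class-wise errors or on confusion-matrix entries, it attains every level and the optimal objective up to a factor $1+O(\epsilon)$ once $n\pi_k\alpha\gtrsim\epsilon^{-2}\log K$ for each level $\alpha$ imposed on a class of probability $\pi_k$. The only other requirement is an accurate posterior estimate, and this sample size is minimax optimal. This establishes the relative-error oracle properties that Tian and Feng (2025) left open. A sample of the same size recovers the whole feasibility region. The main tool is a one-sided stability property of Lagrange multipliers, which needs neither smoothness nor regularization.

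*Keywords: multi-class classification, Neyman-Pearson paradigm, cost-sensitive learning, confusion matrix, feasibility, stability.*

## 1 Introduction

### 1.1 Asymmetric errors with many classes and an example in medical coding

Consider a system that assigns one of a thousand diagnostic codes to a patient record. Some confusions are harmless and others delay an urgent treatment. A hospital may therefore cap the miss rate of every code, or the rates of many particular confusions. Some of these caps will be small, and some will concern rare codes.

With two classes, an error can be kept below $\alpha$ with confidence $1-\delta$ using about $\alpha^{-1}\log(1/\delta)$ observations of the protected class (Tong, Feng and Li, 2018). With many classes, each constraint brings a tuning parameter, and each parameter can move the decision regions of all classes. This suggests that the data needed *for each class* should grow in proportion to the number of constraints. We show that logarithmic growth suffices.

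### 1.2 Neyman-Pearson paradigm

Let $(X,Y)\in\mathcal X\times[K]$, with $\pi_k=\mathbb P(Y=k)>0$ and $\eta_k(x)=\mathbb P(Y=k\mid X=x)$. Classifiers may be randomized. We are given $m\ge1$ types of error. Type $j$ consists of a class $k_j$ and a nonempty set $S_j$ of wrong labels, and sets belonging to the same class are disjoint. In particular $m<K^2$. Given weights $w_{kr}\ge0$ with $w_{kk}=0$, the problem is

$$
\begin{aligned}
\min_\phi\quad &J(\phi)=\sum_{k,r}w_{kr}\,\mathbb P(\phi(X)=r\mid Y=k)\\
\text{s.t.}\quad &R_j(\phi)=\mathbb P(\phi(X)\in S_j\mid Y=k_j)\le\alpha_j,\qquad j\in[m].
\end{aligned}\tag{1}
$$

When (1) is feasible, we write $\phi^*$ for a solution and $J^*=J(\phi^*)$. The choice $S_j=[K]\setminus\{k_j\}$ gives class-wise control, and singletons $S_j$ give confusion-matrix control.

The binary problem is well studied; see Scott and Nowak (2005) and Kalan and Kpotufe (2024). Tian and Feng (2025) treated both multi-class versions through the Lagrangian dual. Their algorithm NPMC-CX, whose confusion-matrix version is GNPMC-CX, evaluates errors through a fitted posterior. Their algorithm NPMC-ER counts errors on held-out data. Their guarantees are additive, hold for fixed $K$, and assume strong duality, a strictly concave dual, a margin condition and a consistent posterior.

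Zhang, Tian and Li (2026) extended this line of work to noisy labels. Wang et al. (2024) obtained high-probability control of ordered under-classification errors by a cascade of thresholds. Narasimhan et al. (2024) handled general constraints by mixtures of plug-in classifiers, with uniform convergence bounds that are polynomial in $K$.

### 1.3 Cost-sensitive learning

A cost-sensitive (CS) classifier predicts the label of least posterior expected cost. Tuning its costs to meet constraints is the same task as learning prices for $m$ resources from a sample of customers. The known results on that task are of two kinds.

- Prices obtained from a sampled linear program have been analyzed by uniform convergence. These analyses need each budget to grow at least linearly in $m$ (Devanur and Hayes, 2009; Feldman et al., 2010; Agrawal, Wang and Ye, 2014; Hsu et al., 2016).
- Budgets of order $\epsilon^{-2}\log m$ suffice for algorithms that change their decision rule after every observation (Devanur et al., 2011; Kesselheim et al., 2014; Agrawal and Devanur, 2015). In classification, these correspond to a random mixture of $n$ different rules.

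We obtain the second rate with an algorithm of the first kind.

Adding a random linear term to an objective is a known device in online learning (Kalai and Vempala, 2005) and in differential privacy (Chaudhuri, Monteleoni and Sarwate, 2011). We borrow the density-shift argument used there. The privacy analysis needs a smooth and strongly convex objective. Ours is piecewise linear, and our algorithm is not private. Our observation is that one of the two privacy inequalities survives, and that it is the one needed for error control. To use it, we adapt the moment method of Dwork et al. (2015).

### 1.4 Relative NP oracle properties

An additive guarantee is uninformative when the levels or $J^*$ are small. Tian and Feng (2025, Section 5.2) therefore asked for a multiplicative one. We also let $K$ and $m$ vary with $n$.

**Relative NP oracle properties.** For some $\rho_n\to1$, with probability tending to one:

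(i) Any classifier $\hat\phi$ that the algorithm returns satisfies $R_j(\hat\phi)\le\rho_n\alpha_j$ for all $j$. In particular, infeasibility is reported if the levels $\rho_n\alpha$ are infeasible.

(ii) If (1) is feasible, a classifier is returned and $J(\hat\phi)\le\rho_nJ^*$.

### 1.5 Organization

Section 2 presents the algorithm. Section 3 gives its guarantees, a uniform result on feasibility, and lower bounds. Section 4 discusses limitations and open questions. All proofs are in the supplementary materials.

### 1.6 Notations

We write $[K]=\{1,\dots,K\}$. Inequalities and $\lfloor\cdot\rfloor$ act on vectors coordinatewise. The symbol $\|\cdot\|_{L^2}$ refers to the distribution of $X$. The notation $\gtrsim$ hides a universal constant, and $a\ll b$ means $a/b\to0$.

## 2 Methodology

### 2.1 The working problem

Let $\hat\eta(x)$ be a fitted probability vector and let $\hat\pi_k>0$ be fitted class probabilities. They come from a separate sample, on which we condition. Define the *load* and the *cost* of assigning label $r$ to $x$ by

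$$
a_j(x,r)=\hat\eta_{k_j}(x)\,\mathbf 1\{r\in S_j\},\qquad
c(x,r)=\sum_k w_{kr}\,\hat\eta_k(x)/\hat\pi_k .
$$

The *working errors* are

$$
\tilde R_j(\phi)=\mathbb E\,a_j(X,\phi(X))/\hat\pi_{k_j},\qquad \tilde J(\phi)=\mathbb E\,c(X,\phi(X)).
$$

They equal $R_j$ and $J$ when the fit is exact. Because the sets $S_j$ of one class are disjoint, the load vector satisfies

$$
a(x,r)\ge0,\qquad \|a(x,r)\|_1\le1.\tag{2}
$$

We break ties by a small random cost, as is usual in the pricing literature. Let $Z=(X,Y,U)$, where $U$ is uniform on $[0,1]^K$ and independent of $(X,Y)$. Put $c_\gamma(z,r)=c(x,r)+\gamma u_r$. For $\lambda\in\mathbb R_+^m$, define

$$
g(z,\lambda)=\min_{r\in[K]}\{c_\gamma(z,r)+\langle\lambda,a(x,r)\rangle\},\tag{3}
$$

and let $\phi_\lambda(z)$ be the smallest minimizer. This is a CS classifier, and it does not use $y$. It is random only where the two best labels are within $\gamma$ of each other. The number $\gamma>0$ can be arbitrarily small at no statistical cost.

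### 2.2 The algorithm: NPMC-RL

Given i.i.d. observations $Z_1,\dots,Z_n$ and budgets $b\in\mathbb R^m$, the empirical dual function is

$$
\widehat G(\lambda)=\sum_{i=1}^n g(Z_i,\lambda)-\langle\lambda,b\rangle.\tag{4}
$$

Maximizing it is a linear program that needs no labels. With $\gamma=0$ and $b_j=n\hat\pi_{k_j}\alpha_j$, it is the program of GNPMC-CX, up to rescaling.

This program can overfit. If two constraints nearly coincide, a single observation can decide how the multiplier is divided between them. Many such pairs can together fit the whole sample of another class. Random budgets prevent this, which leads to NPMC-RL (Random Levels).

> **Algorithm 1: NPMC-RL**
>
> **Input:** $\hat\eta$, $\hat\pi$, observations $X_1,\dots,X_n$, levels $\alpha$, weights $w$, and constants $\epsilon\in(0,1/2]$, $\delta\in(0,1)$, $\gamma>0$.
>
> 1. Set $q=\lceil\epsilon^{-1}\log(6m/\delta)\rceil$ and draw $U_1,\dots,U_n$.
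> 2. Draw independent $\xi_1,\dots,\xi_m$ with density $\frac\epsilon2e^{-\epsilon|t|}$. Set $b_j=e^\epsilon n\hat\pi_{k_j}\alpha_j+5q+\xi_j$.
> 3. If $\widehat G$ is unbounded above on $\mathbb R_+^m$, report infeasibility.
> 4. Otherwise, find a maximizer $\hat\lambda$ and return $\hat\phi=\phi_{\hat\lambda}$.

Throughout, we write

$$
\tau_j=\frac{7q}{n\hat\pi_{k_j}}.
$$

## 3 Theory

### 3.1 One-sided stability of the multipliers

Fix the distribution of $b$ in Algorithm 1. For a data set $\mathcal D$ of any size, let $\hat\lambda_{\mathcal D}$ maximize $\sum_{z\in\mathcal D}g(z,\lambda)-\langle\lambda,b\rangle$ over $\mathbb R_+^m$. Put $\hat\lambda_{\mathcal D}=\perp$ if this function is unbounded above.

**Lemma 1.** *For fixed $\mathcal D$, the maximizer is almost surely unique when it exists, and its distribution has finite support. For every additional observation $z$ and every $\lambda\in\mathbb R_+^m$,*

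$$
\mathbb P_b(\hat\lambda_{\mathcal D}=\lambda)\le e^{\epsilon}\,\mathbb P_b(\hat\lambda_{\mathcal D+z}=\lambda).
$$

The reverse inequality fails, because $z$ can create maximizers that were impossible before. The next lemma shows that it is not needed.

**Lemma 2.** *Let $h(z,\lambda)\in[0,1]$ be measurable. With probability at least $1-e^{-\epsilon q}$, either Algorithm 1 reports infeasibility or*

$$
n\,\mathbb E_Z\,h(Z,\hat\lambda)\le e^{2\epsilon}\Big\{\sum_{i=1}^n h(Z_i,\hat\lambda)+q\Big\}.
$$

No measure of the complexity of the family $\{h(\cdot,\lambda)\}$ appears in this bound.

### 3.2 Analysis on NPMC-RL

Our main theorem has no assumption on the distribution or on the fitted model.

**Theorem 1.** *Fix $\alpha$ and $w$. If some classifier satisfies $\tilde R_j\le\alpha_j$ for all $j$, fix any such classifier $\phi^\circ$. With probability at least $1-\delta$, all of the following hold.*

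*(i) If a classifier is returned, then $\tilde R_j(\hat\phi)\le e^{3\epsilon}(\alpha_j+\tau_j)$ for every $j$.*

*(ii) If $\phi^\circ$ exists, a classifier is returned and $\tilde J(\hat\phi)\le e^{3\epsilon}\{\tilde J(\phi^\circ)+\gamma\}$.*

*(iii) If a classifier is returned and it makes $N_j$ errors of type $j$ on $Z_1,\dots,Z_n$, then its true errors satisfy $R_j(\hat\phi)\le e^{2\epsilon}(N_j+q)/(n\pi_{k_j})$ for every $j$.*

Part (ii) has no additive sampling term, so it is informative even when the optimal objective is far below $1/n$. Part (iii) shows that, when labels are available, the tuning sample itself bounds the true errors, however wrong the model is.

To attain the true levels we need an accurate model. Define

$$
\Delta_k=\big\|\sqrt{\hat\eta_k/\hat\pi_k}-\sqrt{\eta_k/\pi_k}\big\|_{L^2},\qquad
\Delta_0^2=\sum_k\big(\max_rw_{kr}\big)\Delta_k^2 .
$$

**Assumption 1 (Model accuracy).** $\Delta_{k_j}\le\frac\epsilon2\sqrt{\alpha_j}$ for every $j$.

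**Theorem 2 (Relative NP oracle properties of NPMC-RL).** *Suppose that Assumption 1 holds and that*

$$
n\hat\pi_{k_j}\alpha_j\ge\frac7\epsilon\Big\lceil\frac{\log(6m/\delta)}\epsilon\Big\rceil\quad\text{for every }j.\tag{5}
$$

*Run Algorithm 1 with levels $e^\epsilon\alpha$. With probability at least $1-\delta$:*

*(i) Any returned classifier satisfies $R_j(\hat\phi)\le e^{6\epsilon}\alpha_j$ for every $j$.*

*(ii) If (1) is feasible, a classifier is returned and*

$$
\sqrt{J(\hat\phi)}\le e^{3\epsilon/2}\big(\sqrt{J^*}+2\Delta_0+\sqrt\gamma\big).
$$

**Remark 1.** Consider a sequence of problems with $J^*>0$ such that

$$
\frac{\min_j n\hat\pi_{k_j}\alpha_j}{\log(2m)}\to\infty,\qquad
\max_j\frac{\Delta_{k_j}^2}{\alpha_j}\to0,\qquad \frac{\Delta_0^2}{J^*}\to0 .
$$

Taking $\gamma=o(J^*)$ and letting $\epsilon,\delta\to0$ slowly gives the properties of Section 1.4. For a fixed problem with positive levels, these conditions follow from $L^1$ consistency of $\hat\eta$ and consistency of $\hat\pi$. For strict control $R_j(\hat\phi)\le\alpha_j$, apply Theorem 2 to the problem with levels $e^{-6\epsilon}\alpha$.

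**Remark 2.** The proof of Theorem 1(i)–(ii) uses only (2) and the fact that costs are bounded and nonnegative. It therefore applies to any i.i.d. allocation problem with finitely many actions and these properties. If $\|a\|_1\le s$, as with constraints on overlapping subgroups, one divides the loads by $s$. This multiplies $\tau_j$ by $s$.

Assumption 1 concerns one class at a time. Its cost in data is accordingly governed by the complexity of a single coordinate of the posterior model.

**Proposition 1.** *Let $\mathcal M$ be a class of posteriors containing $\eta$, and let $\mathcal M_k$ be the set of their $k$-th coordinates. Suppose that each $\mathcal M_k$ is covered by at most $e^d$ sup-norm balls of radius $1/N$. Put $D=d+\log(3K/\delta)$. On $N$ labeled observations, let $\hat\pi$ be the class frequencies, and set*

$$
\ell_k(f)=\sum_{i=1}^N\big[\mathbf 1\{Y_i=k\}\log f(X_i)-f(X_i)\big].
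$$

*With probability at least $1-\delta$, some $\hat\eta\in\mathcal M$ satisfies $\ell_k(\hat\eta_k)\ge\sup_{\mathcal M_k}\ell_k-2D-2$ for all $k$, and every such $\hat\eta$ has $\Delta_k\le7\sqrt{D/(N\hat\pi_k)}$ for every observed class $k$.*

Fitting and tuning together thus need of order

$$
\frac{d+\log(K/\delta)}{\epsilon^2\alpha}
$$

observations of a class whose smallest level is $\alpha$. For example, take a hierarchical softmax on a balanced binary tree, with bounded features and coefficients in $\mathbb R^p$. It has $(K-1)p$ parameters, but each $\eta_k$ involves at most $p\lceil\log_2K\rceil$ of them. All confusion-matrix entries can then be controlled with $p/(\epsilon^2\alpha)$ observations per class, up to logarithmic factors.

### 3.3 Checking feasibility at all levels

Tian and Feng (2025) recommend inspecting which levels are feasible before choosing them. This calls for a guarantee that is uniform in $\alpha$. Let

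$$
\mathcal L=\{\alpha\in\mathbb R_+^m:\ \tilde R(\phi)\le\alpha\text{ for some }\phi\}.
$$

Define $\widehat{\mathcal L}$ in the same way under the empirical distribution of $X_1,\dots,X_n$. Membership in $\widehat{\mathcal L}$ is decided by a linear program.

**Theorem 3.** *With probability at least $1-\delta$, simultaneously for all $\alpha\in\mathbb R^m_+$,*

$$
\alpha\in\mathcal L\ \Longrightarrow\ e^\epsilon(\alpha+\tau)\in\widehat{\mathcal L},
\qquad
\alpha\in\widehat{\mathcal L}\ \Longrightarrow\ e^\epsilon(\alpha+\tau)\in\mathcal L.
$$

The whole $m$-dimensional region is therefore recovered up to a factor $e^{2\epsilon}$ wherever (5) holds. Lemma S.3 converts $\mathcal L$ into the true feasibility region. The result is close in spirit to the sparsification of sums of norms (Jambulapati et al., 2023), although our summands are concave and the proof is elementary.

Theorems 1 and 2 concern levels fixed in advance. To choose the levels from $\widehat{\mathcal L}$, one can use half of the sample for each step.

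### 3.4 Comparison with existing algorithms from theoretical perspective

The dependence on $K$ in earlier analyses reflects a real failure of the algorithms.

**Theorem 4.** *Suppose that the algorithms below are given the exact $\eta$ and $\pi$.*

*(i) There are confusion-matrix problems with $K\to\infty$ equally likely classes and all levels equal to $1/4$, which are feasible even at levels $0$, with the following property. Let $\log K\ll n/K\ll K$ and $0\le\gamma\le1/10$. Let all $b_j$ equal one nonrandom number in $[n/(4K),\,n/(2K)]$. With probability tending to one, every maximizer of (4) gives a classifier with a constrained error of at least $1/2$. This covers GNPMC-CX.*

*(ii) Let NPMC-ER have tolerance $\delta_0$ and search range $\bar\lambda>2(1+\delta_0)$. For each $K\ge11$, there is a class-wise problem with levels $1/4$, feasible even at levels $1/8$, with the following property. NPMC-ER reports infeasibility whenever its held-out sample contains every class and has at most $(K-2)/9$ observations of one particular class.*

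Part (i) allows random tie-breaking and inflated budgets. The noise $\xi$ is thus the essential ingredient of Algorithm 1. Finally, no procedure improves on the order of (5).

**Theorem 5.** *Let $K\ge32$ be even, $0<\alpha\le1/4$ and $0<\epsilon\le1/9$. There is a family of distributions with a common posterior and with $\pi_k=1/K$, for each of which all class-wise errors can be kept at or below $\alpha$, such that the following holds. If*

$$
\frac{n\alpha}K\le\frac{\log K}{1000\,\epsilon^2},
$$

*then for every procedure based on $n$ labeled observations, there is a member of the family under which the procedure fails, with probability at least $1/2$, to return a classifier with all class-wise errors at most $(1+\epsilon)\alpha$.*

## 4 Discussions

### 4.1 Summary

Once the levels are randomly perturbed, the costs for any set of confusion-matrix constraints can be tuned with $O(\epsilon^{-2}\alpha^{-1}\log K)$ observations per class. This order is optimal. The guarantee is relative, it is achieved by a single CS classifier, and it needs no regularity of the dual problem.

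Two limitations remain. First, the error of the posterior is not removed. For a flat multinomial logistic model, each $\eta_k$ depends on all coefficients, so $d$ in Proposition 1 is of order $Kp$ up to logarithms. Second, this study is theoretical, and we have neither optimized the constants nor run experiments.

### 4.2 Future research directions

(i) The example in Theorem 4(i) uses confusion-matrix constraints and exact class probabilities. We do not know whether sampling noise alone can replace $\xi$ for class-wise constraints.

(ii) It would be useful to determine the best dependence on the overlap $s$ in Remark 2.

---

# Supplementary Materials

## S.1 Technical Lemmas

**Lemma S.1.** *Let $W_1,\dots,W_n$ be i.i.d. in $[0,1]$ with mean $\mu$, and let $t\ge0$. Each of the events $\sum_iW_i>e^\epsilon n\mu+t$ and $\sum_iW_i<e^{-\epsilon}n\mu-t$ has probability at most $e^{-\epsilon t}$.*

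*Proof.* By convexity, $\mathbb Ee^{\pm\epsilon W_i}\le\exp\{(e^{\pm\epsilon}-1)\mu\}$. Apply Markov's inequality, and use $e^\epsilon-1\le\epsilon e^\epsilon$ and $1-e^{-\epsilon}\ge\epsilon e^{-\epsilon}$. ∎

Let $g_0(x,\lambda)=\min_r\langle\lambda,a(x,r)\rangle$.

**Lemma S.2.** *Let $Q$ be a distribution on $\mathcal X$ and let $\beta\in\mathbb R^m$. Some classifier has $\mathbb E_Q\,a(X,\phi(X))\le\beta$ if and only if $\mathbb E_Q\,g_0(X,\lambda)\le\langle\lambda,\beta\rangle$ for all $\lambda\in\mathbb R_+^m$.*

*Proof.* Randomized classifiers form a convex, weak-\* compact subset of $L^\infty(Q)^K$. The set of achievable $\beta$ is therefore closed, convex and closed under increasing any coordinate. Such a set is the intersection of its supporting half-spaces with nonnegative normals. The minimum of $\langle\lambda,\cdot\rangle$ over it is $\mathbb E_Q\,g_0(X,\lambda)$. ∎

The same compactness shows that (1) has a solution whenever it is feasible.

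**Lemma S.3.** *Every classifier satisfies $|R_j^{1/2}-\tilde R_j^{1/2}|\le\Delta_{k_j}$ and $|J^{1/2}-\tilde J^{1/2}|\le\Delta_0$.*

*Proof.* Take norms over $X$ and the randomization of $\phi$. Then $R_j^{1/2}$ is the $L^2$ norm of $(\eta_{k_j}/\pi_{k_j})^{1/2}\,\mathbf 1\{\phi\in S_j\}$. Likewise, $J^{1/2}$ is the $L^2$ norm of the vector with entries $(w_{k\phi}\,\eta_k/\pi_k)^{1/2}$. The working errors have the same form with $\hat\eta$ and $\hat\pi$. Both claims follow from the triangle inequality. ∎

## S.2 Proofs

### S.2.1 Proof of lemmas

**Proof of Lemma 1.** Put $G_{\mathcal D}(\lambda)=\sum_{z\in\mathcal D}g(z,\lambda)$. We maximize the linear function $t-\langle\lambda,b\rangle$ over the polyhedron

$$
\{(\lambda,t):\ \lambda\ge0,\ t\le G_{\mathcal D}(\lambda)\},
$$

which contains no line. If the function is bounded above, its maximizers form a face. This face either is a vertex or contains an edge, possibly unbounded.

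In the second case, the direction $(v,s)$ of the edge satisfies $s=\langle v,b\rangle$, which forces $v\ne0$. There are finitely many edges, so $b$ then lies in a fixed finite union of hyperplanes. This has probability zero. Hence the maximizer is almost surely unique and comes from one of finitely many vertices.

Let $C_{\mathcal D}(\lambda)$ be the closed set of budgets for which $\lambda$ is a maximizer. By the above,

$$
\mathbb P_b(\hat\lambda_{\mathcal D}=\lambda)=\mathbb P_b(b\in C_{\mathcal D}(\lambda)),
$$

and the same holds for $\mathcal D+z$.

Put $v=a(x,\phi_\lambda(z))$. By (3), for every $\lambda'\ge0$,

$$
g(z,\lambda')-\langle\lambda',v\rangle\le c_\gamma(z,\phi_\lambda(z))=g(z,\lambda)-\langle\lambda,v\rangle .
$$

Adding this to the inequality that defines $C_{\mathcal D}(\lambda)$ gives

$$
C_{\mathcal D}(\lambda)+v\subseteq C_{\mathcal D+z}(\lambda).
$$

The density $p$ of $b$ satisfies $p(b+v)\ge e^{-\epsilon\|v\|_1}p(b)\ge e^{-\epsilon}p(b)$, by (2). Integrating over $C_{\mathcal D}(\lambda)$ proves the claim. ∎

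**Proof of Lemma 2.** Draw $q$ further independent observations. Let $\mathcal D=(Z_1,\dots,Z_n)$ and $\mathcal D^+=(Z_1,\dots,Z_{n+q})$. Define

$$
F(\lambda)=\frac{\prod_{i=n+1}^{n+q}h(Z_i,\lambda)}{\big\{\sum_{i=1}^{n+q}h(Z_i,\lambda)\big\}^q},\qquad
V=\frac{\mathbb E_Z\,h(Z,\hat\lambda_{\mathcal D})}{\sum_{i=1}^nh(Z_i,\hat\lambda_{\mathcal D})+q}.
$$

Here $0/0=0$, and both quantities are zero at $\perp$.

The new observations are independent of $(\mathcal D,b)$, and $h\le1$. Hence $\mathbb EV^q\le\mathbb EF(\hat\lambda_{\mathcal D})$. Conditioning on $\mathcal D^+$ and applying Lemma 1 $q$ times gives

$$
\mathbb EF(\hat\lambda_{\mathcal D})\le e^{\epsilon q}\,\mathbb EF(\hat\lambda_{\mathcal D^+}).
$$

The multiplier $\hat\lambda_{\mathcal D^+}$ is a symmetric function of the $n+q$ observations. In the last expectation we may therefore replace the numerator of $F$ by its average over all subsets of $q$ indices. By Maclaurin's inequality, the average of the $q$-fold products of nonnegative numbers is at most the $q$-th power of their mean. Thus $\mathbb EF(\hat\lambda_{\mathcal D^+})\le(n+q)^{-q}$.

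It follows that $\mathbb E(nV)^q\le e^{\epsilon q}$. Markov's inequality gives $\mathbb P(nV>e^{2\epsilon})\le e^{-\epsilon q}$. ∎

### S.2.2 Proof of Proposition 1

We apply the standard likelihood-ratio argument (see Wong and Shen, 1995) to each coordinate. The cover yields at most $e^d$ functions $\bar f$ with values in $[0,1]$ such that every $f\in\mathcal M_k$ satisfies $f\le\bar f\le f+2/N$ for one of them. Then $\ell_k(f)\le\ell_k(\bar f)+2$. Write $H(f)=\|\sqrt f-\sqrt{\eta_k}\|_{L^2}$.

Given $X_i$, the $i$-th factor of $\exp\{(\ell_k(\bar f)-\ell_k(\eta_k))/2\}$ has expectation

$$
\Big(1-\eta_k+\sqrt{\bar f\eta_k}\Big)e^{-(\bar f-\eta_k)/2}
\le e^{-(\sqrt{\bar f}-\sqrt{\eta_k})^2/2}
\le1-\tfrac14\big(\sqrt{\bar f}-\sqrt{\eta_k}\big)^2 .
$$

The product therefore has expectation at most $e^{-NH(\bar f)^2/4}$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$,

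$$
\ell_k(f)-\ell_k(\eta_k)\le2D+2-\tfrac N2H(\bar f)^2\qquad\text{for all }k\text{ and }f\in\mathcal M_k.
$$

On this event $\eta$ itself meets the requirement on $\hat\eta$. For any $\hat\eta$ that meets it, the function $\bar f$ attached to $\hat\eta_k$ has $H(\bar f)^2\le8(D+1)/N\le16D/N$. Hence

$$
H(\hat\eta_k)\le4\sqrt{D/N}+\sqrt{2/N}\le6\sqrt{D/N}.
$$

Okamoto (1958) showed that $\mathbb P(|\sqrt{\hat\pi_k}-\sqrt{\pi_k}|>t)\le2e^{-Nt^2}$. So with probability at least $1-2\delta/3$, all these differences are at most $\sqrt{D/N}$. The proposition follows from

$$
\Delta_k\le\frac{H(\hat\eta_k)+|\sqrt{\hat\pi_k}-\sqrt{\pi_k}|}{\sqrt{\hat\pi_k}}. \qquad ∎
$$

### S.2.3 Proof of theorems

**Proof of Theorem 1.** Put $\beta_j=\hat\pi_{k_j}\alpha_j$. Let $\Gamma(z,\lambda)$ be the set of minimizers in (3). Since $\gamma>0$, for each fixed $\lambda$ the set $\Gamma(Z,\lambda)$ is almost surely a singleton.

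Let $r_0(z)=\phi_0(z)$ be the cheapest label, and put $\bar c(z,r)=c_\gamma(z,r)-c_\gamma(z,r_0(z))\ge0$. Comparing any $r\in\Gamma(z,\lambda)$ with $r_0(z)$ and using (2) gives

$$
\bar c(z,r)\le\langle\lambda,a(x,r_0(z))\rangle\le\|\lambda\|_\infty .
$$

*Step 1: applying stability.* The following $2m+1$ functions take values in $[0,1]$:

$$
h_j=\min_{r\in\Gamma(z,\lambda)}a_j(x,r),\qquad
h_0=\min_{r\in\Gamma(z,\lambda)}\frac{\bar c(z,r)}{\|\lambda\|_\infty},\qquad
h_j'=\mathbf 1\{y=k_j,\ \phi_\lambda(z)\in S_j\},
$$

where $h_0=0$ at $\lambda=0$. Outside an event of probability $(3m+1)e^{-\epsilon q}$, the conclusion of Lemma 2 holds for all of them, and $|\xi_j|\le q$ for all $j$. In that case

$$
e^\epsilon n\beta_j+4q\le b_j\le e^\epsilon n\beta_j+6q.\tag{6}
$$

The conclusion for $h_j'$ is part (iii).

*Step 2: the constraints.* The right derivative of $\widehat G$ at $\hat\lambda$ in coordinate $j$ is $\sum_ih_j(Z_i,\hat\lambda)-b_j$, and it is nonpositive. Ties have probability zero for a new observation, so

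$$
n\hat\pi_{k_j}\tilde R_j(\hat\phi)=n\,\mathbb E_Z\,h_j(Z,\hat\lambda)\le e^{2\epsilon}(b_j+q)\le e^{3\epsilon}(n\beta_j+7q).
$$

This is part (i).

*Step 3: a trimmed comparator.* Let $W=\bar c(Z,\phi^\circ(X))$ and $p=\min(1,q/n)$. Using auxiliary randomness at an atom if necessary, choose $t\ge0$ and an event $B$ with $\mathbb P(B)=p$ such that $W\ge t$ on $B$ and $W\le t$ off $B$. Let $r^\dagger$ equal $r_0(Z)$ on $B$ and $\phi^\circ(X)$ otherwise. Apply this rule independently to the observations, obtaining $r_1^\dagger,\dots,r_n^\dagger$.

We have $\mathbb E\,a_j(X,r^\dagger)\le\beta_j+p$ and $e^\epsilon\le2$. By Lemma S.1 and (6), outside a further event of probability $me^{-\epsilon q}$,

$$
\sum_ia_j(X_i,r_i^\dagger)\le e^\epsilon n\beta_j+3q\le b_j-q\qquad\text{for all }j.\tag{7}
$$

Next, outside an event of probability $e^{-\epsilon q}$,

$$
\sum_i\bar c(Z_i,r_i^\dagger)\le e^\epsilon n\,\mathbb EW.\tag{8}
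$$

Indeed, the left side is zero if $p=1$ or $t=0$. Otherwise, Lemma S.1 applied to $W\mathbf 1_{B^c}/t$ bounds it by $e^\epsilon n\,\mathbb E(W\mathbf 1_{B^c})+tq$. Since $tq=ntp\le n\,\mathbb E(W\mathbf 1_B)$, (8) follows.

By (7), $\widehat G(\lambda)\le\sum_ic_\gamma(Z_i,r_i^\dagger)$ for every $\lambda\ge0$. A classifier is therefore returned.

*Step 4: the objective.* We claim that

$$
\mathbb E_Z\,\bar c(Z,\hat\phi(Z))\le e^{3\epsilon}\,\mathbb EW.\tag{9}
$$

The left side is zero if $\hat\lambda=0$. Otherwise, let $r_i\in\Gamma(Z_i,\hat\lambda)$ maximize $\langle\hat\lambda,a(X_i,r)\rangle$ over that set. Equivalently, $r_i$ minimizes $\bar c(Z_i,r)$ over it. The left derivative of $s\mapsto\widehat G(s\hat\lambda)$ at $s=1$ is nonnegative, which means that

$$
\sum_i\langle\hat\lambda,a(X_i,r_i)\rangle\ge\langle\hat\lambda,b\rangle .
$$

Compare $r_i$ with $r_i^\dagger$ in (3), and use (7) and (8):

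$$
\begin{aligned}
\|\hat\lambda\|_\infty\sum_ih_0(Z_i,\hat\lambda)=\sum_i\bar c(Z_i,r_i)
&\le\sum_i\bar c(Z_i,r_i^\dagger)+\Big\langle\hat\lambda,\ \sum_ia(X_i,r_i^\dagger)-b\Big\rangle\\
&\le e^\epsilon n\,\mathbb EW-q\|\hat\lambda\|_1 .
\end{aligned}
$$

The conclusion of Lemma 2 for $h_0$ now gives

$$
n\,\mathbb E_Z\,\bar c(Z,\hat\phi(Z))\le e^{2\epsilon}\big(e^\epsilon n\,\mathbb EW-q\|\hat\lambda\|_1+q\|\hat\lambda\|_\infty\big)\le e^{3\epsilon}n\,\mathbb EW.
$$

This proves (9). Adding the nonnegative number $\mathbb E\,c_\gamma(Z,r_0(Z))$ to both sides of (9) yields

$$
\tilde J(\hat\phi)\le\mathbb E_Z\,c_\gamma(Z,\hat\phi(Z))\le e^{3\epsilon}\,\mathbb E\,c_\gamma(Z,\phi^\circ(X))\le e^{3\epsilon}\{\tilde J(\phi^\circ)+\gamma\}.
$$

This is part (ii). The total probability excluded is at most $(4m+2)e^{-\epsilon q}\le\delta$. ∎

**Proof of Theorem 2.** Condition (5) says that $\tau_j\le\epsilon\alpha_j$. Theorem 1(i) gives

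$$
\tilde R_j(\hat\phi)\le e^{3\epsilon}(e^\epsilon+\epsilon)\alpha_j\le e^{5\epsilon}\alpha_j.
$$

By Lemma S.3 and Assumption 1, $R_j(\hat\phi)\le(e^{5\epsilon/2}+\epsilon/2)^2\alpha_j\le e^{6\epsilon}\alpha_j$.

If (1) is feasible, Lemma S.3 also gives $\tilde R_j(\phi^*)\le(1+\epsilon/2)^2\alpha_j\le e^\epsilon\alpha_j$. We may thus take $\phi^\circ=\phi^*$ in Theorem 1(ii). Two more applications of Lemma S.3 give

$$
\sqrt{J(\hat\phi)}\le\Delta_0+e^{3\epsilon/2}\big(\sqrt{J^*}+\Delta_0+\sqrt\gamma\big),
$$

which implies part (ii). ∎

**Proof of Theorem 3.** The function $g_0(x,\cdot)$ is nondecreasing and positively homogeneous. By (2), it is 1-Lipschitz for $\|\cdot\|_\infty$. For a vector $v$ of nonnegative integers, define

$$
d_v(x)=g_0(x,v)-g_0(x,2\lfloor v/2\rfloor)\in[0,1],\qquad
\Lambda(v)=\sum_{j:v_j\ge1}(L+2\log v_j),
$$

where $L=\log(6m/\delta)$. Since $\sum_{s\ge1}s^{-2}<2$,

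$$
\sum_{v\ne0}e^{-\Lambda(v)}\le(1+2e^{-L})^m-1\le e^{\delta/3}-1\le\delta/2 .
$$

By Lemma S.1, with probability at least $1-\delta$, every $v$ satisfies

$$
e^{-\epsilon}n\,\mathbb Ed_v(X)-\Lambda(v)/\epsilon\le\sum_id_v(X_i)\le e^\epsilon n\,\mathbb Ed_v(X)+\Lambda(v)/\epsilon.\tag{10}
$$

Fix $\lambda\ge0$ and put $v^{(l)}=\lfloor2^{-l}\lambda\rfloor$ for $l\in\mathbb Z$. Then $\lfloor v^{(l)}/2\rfloor=v^{(l+1)}$. Homogeneity and continuity give the telescoping sum

$$
g_0(x,\lambda)=\sum_{l\in\mathbb Z}2^l\,d_{v^{(l)}}(x).
$$

For $\lambda_j>0$, let $l_j$ be the largest integer with $2^{l_j}\le\lambda_j$. Then $v_j^{(l)}=0$ for $l>l_j$, and $v_j^{(l_j-s)}<2^{s+1}$ for $s\ge0$. Therefore

$$
\sum_l2^l\Lambda(v^{(l)})\le\|\lambda\|_1\sum_{s\ge0}2^{-s}\{L+2(s+1)\log2\}=(2L+8\log2)\|\lambda\|_1\le7L\|\lambda\|_1 .
$$

Summing (10) with weights $2^l$ shows that, for all $\lambda\ge0$,

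$$
e^{-\epsilon}\,\mathbb Eg_0(X,\lambda)-\frac{7q}n\|\lambda\|_1
\le\frac1n\sum_ig_0(X_i,\lambda)
\le e^\epsilon\,\mathbb Eg_0(X,\lambda)+\frac{7q}n\|\lambda\|_1 .
$$

Both implications now follow from Lemma S.2, applied with $\beta_j=\hat\pi_{k_j}\alpha_j$ to the true and the empirical distributions. ∎

**Proof of Theorem 4.**

(i) Let $K=2M+2$, and name the classes $0$, $\star$, and $A_i,B_i$ for $i\in[M]$. The feature space consists of the following points.

| Point | Probability | Posterior |
|---|---|---|
| $s_\star$ | $1/K$ | $1$ on $\star$ |
| $s_i$ | $(2-1/M)/K$ | $1/2$ on each of $A_i$ and $B_i$ |
| $t_i$ | $1/(MK)$ | $1/2$ on each of $A_i$ and $0$ |
| $t_i'$ | $1/(MK)$ | $1/2$ on each of $B_i$ and $0$ |

All classes have probability $1/K$. The constraints are $\mathbb P(\phi(X)=\star\mid Y=k)\le1/4$ for $k\ne\star$. A classifier that never predicts $\star$ meets them at level zero.

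For $r\notin\{k,\star\}$, let $w_{kr}=2/K$ if $k$ is some $A_i$ or $B_i$, and let $w_{0r}=3/(2K)$. All other weights are zero. Let $\sigma_z$ be the amount of $c_\gamma$ saved by predicting $\star$ instead of the cheapest other label. It is within $\gamma$ of $1$ at $s_i$, and within $\gamma$ of $3/4$ at $t_i$ and $t_i'$.

Put $\mu=\lambda/2$, and let $b$ be the common budget. The *price* $\langle\lambda,a(x,\star)\rangle$ equals $\mu_{A_i}+\mu_{B_i}$ at $s_i$, $\mu_{A_i}+\mu_0$ at $t_i$, and $\mu_{B_i}+\mu_0$ at $t_i'$. Up to a constant,

$$
\widehat G=\sum_{z:\,x\ne s_\star}\min\{\sigma_z,\ \text{price at }x\}-2b\sum_{k\ne\star}\mu_k ,
$$

where the first sum is over the sample.

Let $\nu=n/K$, so that $\nu/2\le2b\le\nu$. Call an index $i$ *mixed* if both $t_i$ and $t_i'$ occur in the sample. Consider three events.

- (a) Each $s_i$ occurs more than $\nu$ times.
- (b) Each $t_i$ and each $t_i'$ occurs fewer than $\nu/2$ times.
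- (c) Fewer than $\nu/2$ observations lie at points $t_i,t_i'$ with $i$ mixed.

By Chernoff's bounds, for large $M$, (a) and (b) fail with probability at most $Me^{-\nu/12}$ and $2M(2e/M)^{\nu/2}$. The count in (c) has mean at most $2\nu^2/M$, so (c) fails with probability at most $4\nu/M$. All three bounds tend to zero. Assume (a)–(c), and let $\mu$ be a maximizer.

First, $\mu_{A_i}+\mu_{B_i}\le1+\gamma$. Otherwise, slightly lowering a positive one of these two multipliers would leave the terms at $s_i$ unchanged, and would increase $\widehat G$ by (b).

Second, $\mu_0=0$. Suppose not, and lower $\mu_0$ by a small $h>0$, which gains $2bh$. Consider an index $i$ for which $t_i$ occurs and $t_i'$ does not.

- If the price at $t_i$ exceeds $3/4+\gamma$, nothing is lost there.
- Otherwise $\mu_{A_i}\le3/4+\gamma<1-\gamma$. This forces $\mu_{B_i}>0$, since if $\mu_{B_i}=0$, raising $\mu_{A_i}$ would increase $\widehat G$ by (a). Now raise $\mu_{A_i}$ by $h$ and lower $\mu_{B_i}$ by $h$. The prices at $s_i$ and $t_i$ are then unchanged, as is $\mu_{A_i}+\mu_{B_i}$.

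Treat the indices for which only $t_i'$ occurs symmetrically. Only mixed indices can cause a loss, and by (c) their total loss is less than $2bh$. This contradicts optimality.

Consequently, for each $i$, the price at one of $t_i,t_i'$ is at most $(1+\gamma)/2<3/4-\gamma$. That point is always labeled $\star$. Class $0$ is uniform on these $2M$ points, so its constrained error is at least $1/2$.

(ii) Let $M=K-2$, with classes $0,1,\dots,M$ and $\star$. Class $0$ is uniform on $t_1,\dots,t_M$. Class $i\in[M]$ has mass $1/8$ at $t_i$ and mass $7/8$ at a point of its own. Class $\star$ sits at a separate point and carries all of the objective weight. Every other class has level $1/4$. Labeling each $t_i$ as $0$ and every other point correctly gives errors of at most $1/8$.

Let $f_k$ be the mass function of class $k$ and $w_k$ its objective weight. NPMC-ER computes the empirical class-wise errors $\hat R_k$ of the rule $\arg\max_k(w_k+\lambda_k)f_k(x)$, where $\lambda_\star=0$. It reports infeasibility if

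$$
\sum_kw_k\hat R_k+\sum_{k\ne\star}\lambda_k(\hat R_k-1/4)>1+\delta_0
$$

for some $\lambda\ge0$ with $\|\lambda\|_\infty\le\bar\lambda$.

Take $\lambda_0=\bar\lambda$. Take $\lambda_i=9\bar\lambda/M$ if $t_i$ occurs among the $n_0$ observations of class $0$, and $\lambda_i=0$ otherwise. Each such $t_i$ is labeled $i$, so $\hat R_0=1$. For $n_0\le M/9$, the displayed sum is at least

$$
\frac{3\bar\lambda}4-\frac{9n_0\bar\lambda}{4M}\ge\frac{\bar\lambda}2>1+\delta_0. \qquad ∎
$$

**Proof of Theorem 5.** Put $M=K/2$, $\omega=\alpha/(2K)$ and $\kappa=3\epsilon\le1/3$. Split the classes into $M$ pairs. Each pair $(A,B)$ lives on five points of its own, whose probabilities depend on a parameter $s\in\{\kappa,-\kappa\}$.

| Posterior of $A$ | $1$ | $2/3$ | $1/2$ | $1/3$ | $0$ |
|---|---|---|---|---|---|
| Probability | $\frac1K-\omega(5-s)$ | $3\omega(1-s)$ | $4\omega$ | $3\omega(1+s)$ | $\frac1K-\omega(5+s)$ |

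Both classes have probability $1/K$, and every point has probability at least $2\omega$.

Label the first two points $A$ and the last two $B$. Label the middle point $A$ with probability $(1+s)/2$ and $B$ otherwise. Each class then has misclassified mass $2\omega$, which is an error rate of $\alpha$. So the problem is feasible.

Call a classifier *good* if all its class-wise errors are at most $(1+\epsilon)\alpha$. No classifier is good under both values of $s$ for a given pair. To see this, consider the three inner points.

- Under $s=\kappa$, class $A$ has masses $2\omega(1-\kappa)$, $2\omega$ and $\omega(1+\kappa)$.
- Under $s=-\kappa$, class $B$ has masses $\omega(1+\kappa)$, $2\omega$ and $2\omega(1-\kappa)$.

These two misclassified masses add up to at least the sum of the pointwise minima. That sum is $\omega(4+2\kappa)$, which exceeds the allowed total $4\omega(1+\epsilon)$.

Let $Q_0$ have $s=\kappa$ in all pairs, and let $Q_i$ differ from it only in pair $i$. The sets of good classifiers for $Q_1,\dots,Q_M$ are disjoint. The posteriors agree, so bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

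$$
\mathrm{KL}(Q_i\|Q_0)\le\frac{2(2\omega\kappa)^2+2(6\omega\kappa)^2}{2\omega}=\frac{180\,\epsilon^2\alpha}K .
$$

By Fano's inequality, the average over $i$ of the probability of returning a good classifier is at most

$$
\frac{180\,n\epsilon^2\alpha/K+\log2}{\log M}\le\frac{0.18\log K+\log2}{\log(K/2)}<\frac12,
$$

where the last step uses $K\ge32$. ∎
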